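# Weighted facial reduction, local conic lifts and arithmetic circuits

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider closed convex sets, with non-empty interior, of the form

$$K=\{c:\ g(c,x)\in -S \text{ for some } x\},$$

where $S$ is a closed semialgebraic convex cone with interior and $g$ is an $S$-convex polynomial map. No constraint qualification is assumed. A weighted refinement of the minimal cone shows that, near almost every boundary point, $K$ can be described by three-dimensional second-order cones alone, see Theorem 4.1. Their number is polynomial in the size of the given description, where polynomials are written densely and semidefinite blocks are measured by their order.

If the boundary lies on an irreducible hypersurface $h=0$, the least local size at almost every point is equivalent to the arithmetic circuit complexity of $h$, up to polynomial bounds involving the dimension and the degree. It follows that VP $\ne$ VNP over the reals is equivalent to a lower bound for semidefinite lifts of small perturbations of a paraboloid.

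*2020 Mathematics subject classification:* 90C25, 90C22, 68Q17.

## 1. Introduction

Borwein and Wolkowicz (1981) introduced the minimal cone in order to pass from finitely many convex inequalities to constraints ordered by an arbitrary cone, without a constraint qualification. We ask how much descriptive power is gained by allowing general cones, when auxiliary variables are permitted. Globally the gain is real: Fawzi (2019) showed that the $3\times3$ semidefinite cone cannot be described by any finite number of ice-cream cones.

We show that, for polynomial data and closed semialgebraic cones with interior, the gain near almost every boundary point is at most polynomial in the size defined below. In particular, a closed spectrahedral shadow with interior is there a second-order cone shadow of polynomially related size. The quantity governing both sizes is algebraic: it is the size of a nonsingular system of equations for the boundary. The neighbourhoods may be very small, and all descriptions may use arbitrary real coefficients.

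Section two fixes the measures of size. In section three we refine the minimal cone by a system of weights and prove that the refinement is rigid. Section four uses this to replace general cones by ice-cream cones. In section five we identify the local size with circuit complexity when the boundary has low degree. One consequence, conditional on VP $\neq$ VNP, is that the hyperbolicity cones of matching polynomials have no semidefinite lifts of polynomial order. Earlier work is discussed in Remarks 3.1, 4.1 and 5.1.

## 2. Preliminaries

Throughout, $S=S_1\times \mathbb S^m_+$. Here $S_1$ is a closed semialgebraic convex cone with non-empty interior, and $\mathbb S^m_+$ is the cone of positive semidefinite matrices of order $m$. Either factor may be absent, and $S_1$ need not be facially exposed. A polynomial map $g=(g_1,g_2)$ is *$S$-convex* if

$$\theta g(x)+(1-\theta)g(x')-g(\theta x+(1-\theta)x')\in S$$

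for all $x,x'$ and $0\le\theta\le1$. We write $S^+$ for the dual cone.

The boundary of $S_1$ is a semialgebraic cone of lower dimension, so it is covered by the zero sets of non-zero forms $q_1,\dots,q_r$. Fix such forms, and a point $e\in\operatorname{int}S_1$ at which none vanishes. With an additional variable $t$, put

$$H=tI-g_2,\qquad h_j=q_j(te-g_1)\quad(1\le j\le r).\tag{2.1}$$

The leading coefficient of $h_j$ in $t$ is $q_j(e)\neq0$.

The *size* $N$ of the constraint $g\in-S$ is the number of variables, including $t$, plus the number of coefficients of the $h_j$ and of the entries of $H$. Every monomial up to the degree of $h_j$, respectively $H$, is counted. For example, let $g$ have fixed degree and let $S_1$ be a product of copies of a fixed cone. Then $N$ is polynomial in $m$, the number of copies and the number of variables. All constants implied by $O(\cdot)$ in size bounds are absolute.

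**DEFINITION 2.1.** A *lift* of $K\subset\mathbb R^k$ is a representation

$$K=\{c:\ g(c,x)\in-S\text{ for some }x\}$$

with $g$ polynomial and $S$-convex. When $g$ is affine, we call it a *semidefinite lift of order $m$* if $S=\mathbb S^m_+$, and an *ice-cream lift of length $\ell$* if $S=(\mathbb S^2_+)^\ell$.

The cone $\mathbb S^2_+$ is the three-dimensional ice-cream, or second-order, cone. A linear inequality costs one such cone. In the affine cases we also allow linear equations; if $K$ has interior, they can be removed by solving for auxiliary variables. We may then assume that there are at most $\dim S$ auxiliary variables. Thus a semidefinite lift of order $m$ has size $(k+m)^{O(1)}$. An ice-cream lift of length $\ell$ is a semidefinite lift of order $2\ell$.

**LEMMA 2.1.** *If a non-empty set $M$ has an ice-cream lift of length $\ell$, then $\{(\lambda,y):\lambda\cdot z\le y\text{ for all }z\in M\}$ has one of length at most $\ell+1$.*

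**PROOF.** Write the constraint as $c-Az-A'x\in S$, treating equations as factors $\{0\}$ of $S$. Replace $S$ by the minimal cone $S^f$, the smallest face containing all feasible slacks. By Lemma 3.2 of Borwein and Wolkowicz (1981), some feasible slack lies in the relative interior of $S^f$. Conic duality therefore holds with attainment. That is, $\lambda\cdot z\le y$ on $M$ exactly when some $\mu\in(S^f)^+$ satisfies

$$A^T\mu=\lambda,\qquad A'^T\mu=0,\qquad \mu\cdot c\le y.$$

Now $S^f$ is a product of ice-cream cones, rays and origins. Its dual is a product of ice-cream cones, half-spaces and whole spaces. ∎

For a real polynomial $h$, let $L(h)$ be the least number of additions, subtractions and multiplications needed to compute $h$ from the variables and real constants. We use the following standard facts, see Strassen (1973) and Bürgisser, Clausen and Shokrollahi (1997).

- The homogeneous components up to degree $D$ can be extracted at the cost of a factor $O(D^2)$.
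- Determinants have circuits of polynomial size.
- A polynomial of degree $d$ in $k$ variables, which is a quotient of two polynomials of complexity at most $L$, has complexity polynomial in $L$, $k$ and $d$.

By Valiant (1979), VP $\ne$ VNP over $\mathbb R$ if and only if the complexity of the permanent $\operatorname{per}_n$ is not polynomially bounded.

**DEFINITION 2.2.** A function $f$ has *implicit size at most $s$* at $u_0\in\mathbb R^p$ if there are $s$ equations $\Psi(u,w)=0$ of degree at most two, with $w\in\mathbb R^s$, and a solution $(u_0,w_0)$ with the following properties: $\partial_w\Psi(u_0,w_0)$ is invertible, and the resulting implicit function satisfies $w_1(u)=f(u)$ near $u_0$.

A nonsingular square system of higher degree, computed by a circuit, can be brought to this form by adding one unknown and one equation for each operation. The added equations are triangular, so nonsingularity is preserved.

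There is a convenient normal form. Translate $(u_0,w_0)$ to the origin, multiply $\Psi$ by the inverse of $\partial_w\Psi(0,0)$, and subtract from $w$ its linear part in $u$. This changes $f$ by an affine function and gives

$$w=Q(u,w),\tag{2.2}$$

where $Q$ is a vector of quadratic forms.

Finally we recall some facts from Bochnak, Coste and Roy (1998). A positive semialgebraic function of $t$ is asymptotic, as $t\downarrow0$, to a constant times a rational power of $t$. A bounded one has a limit. Semialgebraic surjections have semialgebraic sections, and semialgebraic maps are continuous off a set of lower dimension. The boundary of a semialgebraic set has measure zero.

## 3. Weighted facial reduction

We begin with a single feasible program

$$(\mathrm P)\qquad \mu=\min\{x_1:\ g(x)\in-S,\ x\in\mathbb R^n\}.$$

For $0\le t\le1$ put

$$A_t=\{x:\ te-g_1(x)\in S_1,\ H(x,t)\succeq0,\ x_1\le\mu+t\}.\tag{3.1}$$

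Until Theorem 3.2 we assume that the constraints include a ball constraint. Then each $A_t$ is compact and convex, and $A_0$ is the optimal set. Fix $a\in A_0$. It is interior to $A_t$ for $t>0$, and $S$-convexity gives

$$A_t\subset A_{2t},\qquad \tfrac12(a+A_{2t})\subset A_t.\tag{3.2}$$

**EXAMPLE 3.1.** Take the constraints $x_1\ge u^2+x_2^2$ and $x_i\ge x_{i+1}^2$ for $2\le i<n$, inside a large ball. For every value of the parameter $u$, the width of $A_t$ in the direction $x_i$ is of order $t^{2^{1-i}}$. The active constraints, together with $x_1=\mu$, have a root of multiplicity $2^{n-1}$. So a generic choice of parameters does not remove degeneracy.

Our first lemma shows that such rates always belong to a fixed basis. For a vector $\gamma$, let $t^\gamma$ denote the diagonal matrix with entries $t^{\gamma_i}$.

**LEMMA 3.1.** *Let $\|\cdot\|_t$, $0<t\le1$, be a semialgebraic family of norms on $\mathbb R^n$ such that $\|\cdot\|_t$ and $\|\cdot\|_{2t}$ are equivalent uniformly in $t$. Then there are an invertible matrix $B$ and $\gamma\in\mathbb Q^n$ such that $\|Bt^\gamma z\|_t$ converges locally uniformly to a norm as $t\downarrow0$.*

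**PROOF.** For $x\ne0$ define $\gamma(x)$ by $\|x\|_t\sim ct^{-\gamma(x)}$ with $c>0$. The sets $V_\lambda=\{x:\gamma(x)\le\lambda\}\cup\{0\}$ form a chain of subspaces. Choose a basis $b_1,\dots,b_n$ such that each $V_\lambda$ is spanned by the basis vectors it contains. Let $B$ have these columns and put $\gamma_i=\gamma(b_i)$.

The norms $\|Bt^\gamma z\|_t$ are bounded by a constant times $|z|$ for small $t$. They therefore converge pointwise, and hence locally uniformly, to a seminorm. Comparing $t$ with $2t$ shows that its kernel is invariant under $2^\gamma$.

A non-zero kernel would contain an eigenvector $z$ of $2^\gamma$, supported on indices with a common value $\gamma_i=\lambda$. Then $\|Bz\|_t=o(t^{-\lambda})$. So $Bz$ would lie in the span of the $b_i$ with $\gamma_i<\lambda$, which is impossible. ∎

**DEFINITION 3.1.** (a) A *frame* is a quadruple $\varphi=(a,B,C,v)$, where $a\in\mathbb R^n$, $v\in\mathbb R$, and $B,C$ are invertible matrices of orders $n,m$. Put $h_0=v+t-x_1$. The *data in the frame $\varphi$* are

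$$C^TH(a+Bz,t)C,\qquad h_j(a+Bz,t)\quad(0\le j\le r).\tag{3.3}$$

(b) *Weights* are rational numbers $\alpha_1,\dots,\alpha_n\ge0$, $\beta_1,\dots,\beta_m$ and $\omega_0,\dots,\omega_r$, with $\omega_0>0$. The monomial $z^\gamma t^l$ has *order* $\alpha\cdot\gamma+l-\beta_i-\beta_j$ in entry $(i,j)$ of the matrix in (3.3). It has order $\alpha\cdot\gamma+l-\omega_j$ in the $j$th polynomial. We write $H^0(z)$ and $h_j^0(z)$ for the parts of order zero, evaluated at $t=1$.

The next lemma supplies a Slater point after rescaling.

**LEMMA 3.2.** *There are weights, a frame with $v=\mu$, and a compact convex set $D$ with non-empty interior such that:*

(a) *the data (3.3) have no terms of negative order;*

(b) *$H^0\succ0$ on $\operatorname{int}D$, no $h_j^0$ is identically zero, and $h_0^0\ge0$ on $D$;*

(c) *the product $h_0^0\cdots h_r^0\det H^0$ vanishes on the boundary of $D$.*

**PROOF.** By (3.2), Lemma 3.1 applies to the norms with unit balls $A_t-A_t$. It gives $B$ and exponents $\alpha$, which are non-negative because $A_1$ is bounded. Put

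$$D_t=t^{-\alpha}B^{-1}(A_t-a).$$

Then $0\in D_t$, and $D_t-D_t$ converges to the unit ball of a norm. The support functions of the $D_t$ are bounded and semialgebraic in $t$. So $D_t$ converges in the Hausdorff metric to a compact convex set $D$, which has interior since $D-D$ does. Each compact subset of $\operatorname{int}D$ lies in $D_t$ for small $t$.

Next consider the norms on $\mathbb R^m$ given by

$$\|c\|_t^2=\max_{x\in A_t}c^TH(x,t)c.$$

Since $H(\frac12(a+x),t)\succeq\frac12H(x,2t)$, we have $\|c\|_t^2\le\|c\|_{2t}^2\le2\|c\|_t^2$. Lemma 3.1 gives $C$ and $\beta$ such that $\|Ct^{-\beta}c\|_t$ converges to a norm. Hence the matrices

$$H_t(z)=t^{-\beta}C^TH(a+Bt^\alpha z,t)Ct^{-\beta}$$

are positive semidefinite and uniformly bounded on $D_t$, and so on a fixed ball. Their coefficients are therefore bounded as $t\downarrow0$. This means that no term has negative order, and $H_t\to H^0$.

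For $c\ne0$, the function $c^TH^0(z)c$ is concave and non-negative on $D$, and its maximum there is positive. It is thus positive throughout $\operatorname{int}D$.

Let $\omega_j$ be the least value of $\alpha\cdot\gamma+l$ among the terms of $h_j(a+Bz,t)$. Then

$$t^{-\omega_j}h_j(a+Bt^\alpha z,t)\to h_j^0(z).\tag{3.4}$$

Different terms of order zero have different exponents $\gamma$, so $h_j^0\ne0$. On $A_t$ the function $h_0$ is non-negative, and by compactness its maximum tends to zero with $t$. Hence $h_0^0\ge0$ on $D$ and $\omega_0>0$. This proves (a) and (b).

Suppose the product in (c) is non-zero at a boundary point of $D$. On a small ball $V$ about that point, $\det H_t$ and the left sides of (3.4) have no zeros when $t$ is small. A point of $A_t$ at which $h_0\cdots h_r\det H\ne0$ is interior to $A_t$. So $V$ misses the boundary of $D_t$. But $V$ meets $D_t$ for small $t$, and is therefore contained in it. In the limit $V\subset D$, a contradiction. ∎

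We now regard (a) as a system of equations for the frame. Consider the nearby frames

$$(a+Bb,\ B(I+U),\ C(I+W),\ v+\nu).\tag{3.5}$$

Assign *depth* $\alpha_i$ to $b_i$, depth $\alpha_i-\alpha_j$ to $U_{ij}$, depth $\beta_j-\beta_i$ to $W_{ij}$, and depth $\omega_0$ to $\nu$. Only entries of positive depth are allowed to be non-zero. Let $\Phi(b,U,W,\nu)$ be the list of coefficients of negative order of the data in the frame (3.5).

**THEOREM 3.1.** *For the frame and weights of Lemma 3.2, $\Phi(0)=0$ and the derivative of $\Phi$ at $0$ is injective.*

**PROOF.** Let $(b,U,W,\nu)\ne0$ lie in the kernel. Write $F$ for the matrix in (3.3). Its derivative in this direction is

$$(b+Uz)\cdot\nabla_zF+W^TF+FW.$$

The derivative of each polynomial in (3.3) is obtained by applying $(b+Uz)\cdot\nabla_z$, and adding $\nu$ when $j=0$. An entry of $b$, $U$ or $W$ lowers orders by exactly its depth, and $\nu$ contributes a term of order $-\omega_0$.

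Let $\kappa>0$ be the greatest depth of a non-zero entry, and let $(b',U',W',\nu')$ be the part of depth $\kappa$. Put $\zeta(z)=b'+U'z$. The terms of order $-\kappa$ in the derivative vanish. By Lemma 3.2(a), this says that

$$\zeta\cdot\nabla h_0^0=-\nu',\qquad \zeta\cdot\nabla h_j^0=0\quad(j\ge1),\tag{3.6}$$

$$\zeta\cdot\nabla H^0+W'^TH^0+H^0W'=0.\tag{3.7}$$

Both $U'$ and $W'$ are nilpotent. Thus the trajectories $z(\tau)$ of $\zeta$ are polynomial in $\tau$. Also $\operatorname{tr}W'=0$, so (3.7) shows that $\det H^0$ is constant on each trajectory.

Start at a point of $\operatorname{int}D$ at which no $h_j^0$ vanishes. Follow its trajectory over a half-line on which $\nu'\tau\le0$. By (3.6), $h_0^0$ stays positive, while the other factors in Lemma 3.2(c) are non-zero constants. So this half-trajectory never meets the boundary of $D$. It is bounded and polynomial, and hence constant.

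The admissible starting points are dense in $D$, so $\zeta=0$. Then (3.6) gives $\nu'=0$. At an interior point of $D$, (3.7) says that $W'$ is skew-adjoint for a positive definite form. Being nilpotent, it is zero. This contradicts the choice of $\kappa$. ∎

We now drop the ball constraint and allow parameters.

**THEOREM 3.2.** *Let $g(u,x)\in-S$ be a polynomial constraint of size $N$, which is $S$-convex in $x$ for each $u$ in an open semialgebraic set $\Omega$. Suppose that*

$$f(u)=\min\{x_1:\ g(u,x)\in-S\}$$

*is attained for every $u\in\Omega$. Then $f$ has implicit size $N^{O(1)}$ at almost every point of $\Omega$.*

**PROOF.** For each positive integer $R$, consider the parameters having an optimal solution of norm at most $R$. These sets are semialgebraic and cover $\Omega$, so their interiors cover almost all of it. It suffices to work on one such interior. We may then add the constraint $|x|^2\le R^2$, which leaves $f$ unchanged and the size polynomial in $N$.

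The *pattern* of a system of weights records which monomials have negative order and which entries have positive depth. There are finitely many patterns. For each one, consider the pairs $(u,\varphi)$ such that $v=f(u)$, the coefficients of negative order vanish, and the derivative of $\Phi$ at the frame $\varphi$ is injective. These pairs form a semialgebraic set. By Theorem 3.1, the projections of these sets cover all parameters. So near almost every $u_0$ we can fix one pattern and choose such a frame $\varphi(u)$ continuously.

We next bring $\varphi(u)$ into the form (3.5), centred at $\varphi(u_0)$. Frames are changed by affine substitutions in $z$ together with congruences. Those changes whose entries of positive depth vanish form a group $\mathcal P$. They never lower orders, so they preserve the absence of terms of negative order.

At the identity, the tangent space of $\mathcal P$ is complementary to the directions $(b,U,W)$ allowed in (3.5). By the inverse function theorem, each change near the identity is a change of type (3.5) followed by an element of $\mathcal P$, both depending continuously on it. Discarding the second factor, we obtain a continuous solution of

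$$\Phi(u;b,U,W,\nu)=0\tag{3.8}$$

which vanishes at $u_0$ and has $\nu=f(u)-f(u_0)$.

Choose a square subsystem of (3.8) which is nonsingular at $u_0$. By uniqueness, its implicit function is this solution. Its equations are coefficients of densely written polynomials after an affine substitution and a congruence. Expanding the monomials one factor at a time computes them in $N^{O(1)}$ operations. The observation after Definition 2.2 completes the proof. ∎

**REMARK 3.1.** (i) The columns of $C$ with $\beta_i>0$ span the common kernel of the matrices $H(x,0)$, $x\in A_0$. They therefore determine the minimal cone of the semidefinite constraint on the optimal set. Lemma 3.2(b) is a weighted form of Lemma 3.2 of Borwein and Wolkowicz (1981).

(ii) Weighted homogeneous limits in linear coordinates are known for convex functions and domains of finite type, see Schulz (1991) and McNeal (1992). Theorem 3.1 was suggested by the optimal flags of Kempf (1978). Chains like Example 3.1 appear in Sturm (2000).

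(iii) For degenerate semidefinite systems, Kolmogorov, Naldi and Zapata (2025) construct equations with an isolated real solution, which may be singular. Bao, Ding, Feng and Li (2026) obtain injective Jacobians under weak second-order and constraint qualification hypotheses. The next two sections need nonsingularity without such hypotheses.

## 4. Reduction to ice-cream cones

We now turn nonsingular equations back into convex constraints.

**LEMMA 4.1.** *Suppose that $f$ has implicit size at most $s$ at $u_0\in\mathbb R^p$ and that $\nabla^2f(u_0)\succ0$. Then for every sufficiently small closed cube $\Omega$ centred at $u_0$, the set $\{(u,y):u\in\Omega,\ y\ge f(u)\}$ has an ice-cream lift of length $O((s+p)^2)$.*

**PROOF.** We use the normal form (2.2). Put $\xi=(u,w)$ and $\Psi(\xi)=w-Q(\xi)$, and let $Q(\cdot,\cdot)$ be the associated symmetric bilinear map. The hypothesis says that $Q_1(u,0)$ is positive definite. Write $\xi(u)=(u,w(u))$ for the implicit function.

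Fix $u'$ near $0$. Put $\xi'=\xi(u')$ and $\delta=\xi-\xi'=(\delta_u,\delta_w)$. Then

$$\Psi(\xi)=\delta_w-2Q(\xi',\delta)-Q(\delta)=\delta_w-Q(\xi+\xi',\delta).\tag{4.1}$$

Let $\lambda=\lambda(u')$ be the first row of $\partial_w\Psi(\xi')^{-1}$, so that $\lambda(0)=(1,0,\dots,0)$. Implicit differentiation and the first equality in (4.1) give

$$w_1-f(u')-\nabla f(u')\cdot\delta_u=\lambda\cdot\Psi(\xi)+\lambda\cdot Q(\delta).$$

For any constant $\Lambda$, the second equality turns this into the polynomial identity in $\xi$

$$w_1-f(u')-\nabla f(u')\cdot\delta_u=(\lambda-\Lambda\delta_w)\cdot\Psi(\xi)+\delta^TA(\xi,u')\delta.\tag{4.2}$$

Here $A(\xi,u')$ is the symmetric matrix of the quadratic form

$$\delta\mapsto\lambda\cdot Q(\delta)+\Lambda|\delta_w|^2-\Lambda\,\delta_w\cdot Q(\xi+\xi',\delta).$$

It is the sum of a linear function of $\xi$ and a continuous function of $u'$. Choose $\Lambda$ so large that $A(0,0)$, the matrix of $Q_1(\delta)+\Lambda|\delta_w|^2$, is positive definite.

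The symmetric matrices have a basis of the form $c_jc_j^T$, with $O((s+p)^2)$ elements. After a congruence we may assume that its sum is $A(0,0)$. Expanding in this basis,

$$A(\xi,u')=\sum_j\big(m_j(\xi)+\rho_j(u')\big)c_jc_j^T,\tag{4.3}$$

where $m_j$ is affine, $\rho_j$ is continuous, and $m_j(0)=\rho_j(0)=\frac12$. Take $\Omega$ so small that $m_j(\xi(u))\ge0$ and $\rho_j(u)\ge0$ on it.

The auxiliary variable of the lift is a linear functional $E$ on the polynomials of degree at most three in $\xi$. For a point $(\bar u,y)$ with $\bar u\in\Omega$, we require

$$E(1)=1,\quad E(u)=\bar u,\quad E(w_1)\le y,\quad E(\Psi_i)=E(\xi_l\Psi_i)=0\ \text{ for all } i,l.$$

For each $j$, and for both $\sigma=1$ and $\sigma=m_j$, we also require

$$\begin{pmatrix}E(\sigma)&E(\sigma\,c_j\cdot\xi)\\E(\sigma\,c_j\cdot\xi)&E(\sigma\,(c_j\cdot\xi)^2)\end{pmatrix}\succeq0.\tag{4.4}$$

If $y\ge f(\bar u)$, evaluation at $\xi(\bar u)$ satisfies all these conditions. Conversely, suppose $E$ satisfies them, and apply it to (4.2) with $u'=\bar u$. The left side becomes $E(w_1)-f(\bar u)$. The right side is non-negative by (4.3) and (4.4). Hence $y\ge f(\bar u)$. ∎

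Flat directions are handled by duality.

**LEMMA 4.2.** *Suppose that $f$ is convex near $u_0\in\mathbb R^p$, has implicit size at most $s$ at $u_0$, and has a Hessian of constant rank near $u_0$. Then its epigraph over a sufficiently small cube centred at $u_0$ has an ice-cream lift of length $O((s+p)^3)$.*

**PROOF.** If the rank is zero, $f$ is affine. Otherwise let the columns of $J$ be a basis of a complement to the kernel of $\nabla^2f(u_0)$. Put

$$\hat u=u_0+J\tau,\qquad \psi(u,\tau)=f(\hat u)+\nabla f(\hat u)\cdot(u-\hat u).$$

The Hessian of $\psi(u_0,\cdot)$ at $0$ is $-J^T\nabla^2f(u_0)J\prec0$. Choose a simplex containing $u_0$ in its interior. Take its vertices $u^0,\dots,u^p$ so close to $u_0$ that each $\psi_j=\psi(u^j,\cdot)$ has negative definite Hessian at $0$.

Each $\psi_j$ has implicit size $O(s+p)$. Indeed, to $\Psi(\hat u,w)=0$ we adjoin successively

$$\lambda\,\partial_w\Psi=(1,0,\dots,0),\qquad \gamma=-\lambda\,\partial_u\Psi,\qquad \psi_j=w_1+\gamma\cdot(u^j-\hat u).$$

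These equations have degree at most two and are nonsingular in the new unknowns. By Lemma 4.1, for a small cube $T$ about $0$, the set

$$M=\{z\in\mathbb R^{p+1}:\ \text{for some }\tau\in T,\ z_j\le\psi_j(\tau)\text{ for all }j\}$$

has an ice-cream lift of length $O((s+p)^3)$.

By the constant rank theorem, for each $u$ near $u_0$ there is $\tau\in T$ with $\nabla f(\hat u)=\nabla f(u)$. Two tangent planes of a convex function with the same gradient coincide. Thus $f(u)=\max_{\tau\in T}\psi(u,\tau)$.

Let $\theta(u)\ge0$ be the barycentric coordinates of $u$ in the simplex. Since $\psi$ is affine in $u$, we get

$$f(u)=\max_{z\in M}\theta(u)\cdot z.$$

As $\theta$ is affine, Lemma 2.1 gives the required lift. ∎

We can now prove the main result.

**THEOREM 4.1.** *Let $K\subset\mathbb R^k$ be a closed convex set with non-empty interior which has a lift of size $N$. Then almost every boundary point of $K$, with respect to surface measure, has a polyhedral neighbourhood $V$ such that $K\cap V$ has an ice-cream lift of length $N^{O(1)}$.*

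*In particular, if $K$ has a semidefinite lift of order $m$, the length is $(k+m)^{O(1)}$.*

**PROOF.** At a boundary point, choose linear coordinates $(u,y)$ in which the positive $y$-direction points into the interior of $K$. Near that point, $K$ is the epigraph of the finite convex function

$$f(u)=\min\{y:\ g(u,y,x)\in-S\text{ for some }x\}.$$

The minimum is attained because $K$ is closed. By Theorem 3.2, applied with variables $(y,x)$, the function $f$ has implicit size $N^{O(1)}$ at almost every $u$.

Near each such point $f$ is analytic, so the rank of its Hessian is locally constant almost everywhere. Lemma 4.2 applies at all these points. Finally, countably many of these locally Lipschitz graphs cover the boundary. ∎

**REMARK 4.1.** (i) Exceptional points must be allowed. A lift of a neighbourhood of the apex of $\mathbb S^3_+$ would give a lift of the whole cone, and Fawzi (2019) excludes an ice-cream lift. We give no lower bound on the radius of $V$ and no efficient method of finding the coefficients.

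(ii) Lifts over general cones were systematized by Gouveia, Parrilo and Thomas (2013). The use of a moment functional in Lemma 4.1 follows Lasserre (2009) and Helton and Nie (2010). Scheiderer (2025) proved that compact convex semialgebraic sets with Nash-smooth, positively curved boundary have second-order cone lifts. The point of Theorem 4.1 is the polynomial bound in terms of any other lift. It holds even when the boundary has exponential degree.

## 5. Lifts and arithmetic circuits

When the boundary has low degree, implicit size can be replaced by circuit size. The next lemma is the reconstruction step of Kaltofen (1989) and Bürgisser (2004), adapted to systems of equations.

**LEMMA 5.1.** *Let $f$ have implicit size at most $s$ at a point of $\mathbb R^p$. Let $h(u,y)$ be an irreducible real polynomial of degree $d$, containing the monomial $y^d$ and vanishing on the graph of $f$ near that point. Then $L(h)\le(s+p+d)^{O(1)}$.*

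**PROOF.** We may take the point to be $0$ and $h$ to be monic in $y$. Put $D=2d^2$. In the normal form (2.2), start from $w=0$ and iterate $w\leftarrow Q(u,w)$. Each step makes one more degree of the Taylor series correct. Thus the homogeneous components of $f$ up to degree $D$ have circuits of polynomial size.

Consider $G(\tau,y)=h(\tau u,y)$ over the field $\mathbb R(u)$. It is irreducible. Indeed, by Gauss's lemma, proper factors could be taken monic in $y$ with coefficients in $\mathbb R[u,\tau]$, and setting $\tau=1$ would factor $h$.

Let $G'$ be any polynomial over $\mathbb R(u)$ which is monic of degree $d$ in $y$, has degree at most $d$ in $\tau$, and satisfies

$$G'(\tau,f(\tau u))\equiv0\pmod{\tau^{D+1}}.\tag{5.1}$$

The resultant of $G$ and $G'$ in $y$ has degree at most $D$ in $\tau$. It lies in the ideal $(G,G')$, so it is divisible by $\tau^{D+1}$. Hence it vanishes, and $G'=G$.

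The coefficients of $G$ are therefore the unique solution of the linear system (5.1). This system has $d^{O(1)}$ entries, each with a circuit of polynomial size. Cramer's rule, applied to a nonsingular square subsystem, expresses $h=G(1,y)$ as a quotient of two polynomials with small circuits. Eliminating the division gives the result. ∎

**THEOREM 5.1.** *Let $K\subset\mathbb R^k$ be closed and convex with non-empty interior. Suppose that an irreducible real polynomial $h$ of degree $d$ vanishes on a non-empty relatively open part $\Gamma$ of its boundary.*

(a) *If some closed convex set which agrees with $K$ near a point of $\Gamma$ has a lift of size $N$, then $L(h)\le(Nd)^{O(1)}$.*

(b) *Almost every point of $\Gamma$ has a polyhedral neighbourhood $V$ such that $K\cap V$ has an ice-cream lift of length $O((L(h)+k)^3)$.*

**PROOF.** Write $K$ locally as the epigraph of $f$, as in Theorem 4.1. The $y$-direction can be chosen from an open set, so we may assume that $h$ contains $y^d$. Part (a) now follows from Theorem 3.2 and Lemma 5.1, since a linear change of variables costs $O(k^2)$ operations.

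For (b), the discriminant of $h$ in $y$ is a non-zero polynomial in $u$. Off its zero set, $h(u,y)=0$ is a nonsingular equation for $f$. So $f$ has implicit size $O(L(h)+k)$ there, the change of variables requiring $k$ linear equations. Lemma 4.2 applies almost everywhere. ∎

For suitable sets the equivalence concerns ordinary, global lifts. Given a form $F$ of degree $d\ge3$ in $p$ variables, put

$$K_\varepsilon(F)=\{(u,y):\ \|u\|_\infty\le1,\ y\ge|u|^2+\varepsilon F(u)\}.$$

**COROLLARY 5.1.** (a) *For all sufficiently small $\varepsilon>0$, depending on $F$, the set $K_\varepsilon(F)$ has an ice-cream lift of length $O((L(F)+p)^2)$.*

(b) *If $K_\varepsilon(F)$ has a lift of size $N$ for some $\varepsilon>0$, then $L(F)\le(Nd)^{O(1)}$.*

(c) *VP $=$ VNP over $\mathbb R$ if and only if, for some sequence $\varepsilon_n>0$, the sets $K_{\varepsilon_n}(\operatorname{per}_n)$, $n\ge3$, have semidefinite lifts of order polynomial in $n$.*

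**PROOF.** The function $|u|^2+F(u)$ has implicit size $O(L(F)+p)$ and Hessian $2I$ at $0$. Lemma 4.1 lifts its epigraph over $\|u\|_\infty\le\rho$ for every small $\rho$. The map $(u,y)\mapsto(\rho u,\rho^2y)$ carries $K_\varepsilon(F)$ onto this set when $\varepsilon=\rho^{d-2}$. This proves (a).

Part (b) is Theorem 5.1(a) with $h=y-|u|^2-\varepsilon F(u)$. Together they give (c). ∎

Our last application is to the homogeneous matching polynomial of the complete bipartite graph on $n+n$ vertices,

$$P_n(x,w)=\sum_{M}(-1)^{|M|}\prod_{i\text{ not covered by }M}x_i\prod_{ij\in M}w_{ij}^2,$$

where $M$ runs over all matchings. It is hyperbolic in the direction $x=(1,\dots,1)$, $w=0$. Amini (2019) showed that its hyperbolicity cone is spectrahedral.

**COROLLARY 5.2.** *If VP $\ne$ VNP over $\mathbb R$, the closed hyperbolicity cones of the $P_n$ have no lifts of size polynomial in $n$. In particular, they have no semidefinite lifts of polynomial order.*

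**PROOF.** We first check that $P_n$ is irreducible. It has degree one in each $x_i$, and the coefficient of $\prod x_i$ is $1$. A proper factorization would therefore divide the vertices into two non-empty classes, one for each factor. Each factor could be normalized to have leading coefficient $1$ in its $x$-variables.

No term of $P_n$ omits exactly one $x_i$, so the same holds in each factor. Hence, for $i,j$ in different classes, no term of $P_n$ omits exactly $x_i$ and $x_j$. This is false for an edge joining the two classes.

The boundary of the cone lies in the zero set of $P_n$. By Theorem 5.1(a), lifts of polynomial size would give circuits of polynomial size for $P_n$, and so for

$$P_n(0,w)=(-1)^n\operatorname{per}_n(w_{ij}^2).$$

Substitute for $w_{ij}$ the Taylor polynomial of $(1+z_{ij})^{1/2}$ of degree $n$, and keep the terms of degree at most $n$. Up to sign, this computes $\operatorname{per}_n(1+z_{ij})$ in polynomial size, contrary to the hypothesis. ∎

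**REMARK 5.1.** (i) Oliveira (2020) obtained conditional lower bounds for matching cones when no auxiliary variables are allowed. Corollary 5.2 allows projections, nonlinear constraints and other semialgebraic cones. Fawzi and Safey El Din (2018) bound the order of a semidefinite lift by the square root of the logarithm of a boundary degree. Lee, Raghavendra and Steurer (2015) prove unconditional superpolynomial bounds for certain polytopes.

(ii) Circuits were simulated by semidefinite programs in Tarasov and Vyalyi (2008). Hrubeš (2020) used small perturbations to relate circuit complexity to monotone complexity and to non-negative rank. Corollary 5.1(a) is in that spirit. The converse, part (b), rests on section three.

(iii) Some hyperbolicity cones have no semidefinite lift at all, see OpenAI (2026). Theorem 5.1(b) shows that the cone of an irreducible hyperbolic polynomial nevertheless has ice-cream lifts near almost every boundary point, of length polynomial in the dimension and the circuit complexity.

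(iv) Our size $N$ counts the polynomials (2.1) densely. We have not proved a polynomial bound in Theorem 4.1 when the lifting cone is a general hyperbolicity cone specified only by a circuit.
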